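\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CC}{\mathbf{CC}}
\newcommand{\NC}{\mathbf{NC}}
\newcommand{\RNC}{\mathbf{RNC}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\h}{\hspace*{0.2in}}

\title{The Parallel Complexity of Random Serial Dictatorship\\ and Envy-Free Housing Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel complexity of allocating houses by lottery to $n$ agents, each of which strictly ranks a subset of the houses. The two standard rules are \textit{random serial dictatorship} (RSD) and \textit{probabilistic serial} (PS). Serial dictatorship with a given order is complete for $\CC$, the class of problems logspace reducible to comparator circuit evaluation. For greedy matching and greedy independent set, such hardness disappears when the order is random.

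In the first part of this work, we show that it does not disappear for serial dictatorship. If an $\RNC$ algorithm samples the outcome of RSD on every instance within total variation distance $1-n^{-c}$, for some constant $c$, then $\CC\subseteq\RNC$. The same follows if, for every preference profile, an $\RNC$ algorithm finds the core of a housing market for an $n^{-c}$ fraction of the endowments. We also show that approximating the assignment probabilities of RSD or of PS is $\CC$-hard, even with an average $\ell_1$ error of $1/100$ per agent.

In the second part, we consider the problem of finding \textit{any} ordinally efficient assignment with envy at most $\eps$. We show that it is in $\RNC$ for inverse polylogarithmic $\eps$, $\CC$-complete for $\eps=n^{-\alpha}$ with any fixed $\alpha>0$, and $\PT$-complete for $\eps=0$. In particular, computing PS exactly is $\PT$-complete.
\end{abstract}

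\section{Introduction}
In the \textit{housing allocation} problem, indivisible houses are given to agents without the use of money. The simplest way to obtain a Pareto optimal matching is \textit{serial dictatorship}, in which the agents choose one after another. A fixed order is unfair to those who come last, so the order is usually drawn by lottery. The resulting rule is \textit{random serial dictatorship} (RSD). It has the same distribution as the core of a housing market with a uniformly random endowment \cite{AS98}. Its main alternative is the \textit{probabilistic serial} rule (PS) of Bogomolnaia and Moulin \cite{BM01}, whose outcome is both envy-free and ordinally efficient.

Zheng and Garg \cite{ZG19} began the study of housing allocation in parallel models. They show that a Pareto optimal matching can be found in $\RNC^2$, that serial dictatorship is in $\CC$, and that finding the core is $\CC$-hard. The class $\CC$ has stable marriage as a complete problem and is conjectured not to admit fast parallel algorithms \cite{MS92,CFL14}. Garg and Psomas \cite{GP25} show that round robin allocation with a given order is $\CC$-hard. Gowda et al.\ \cite{GHHK26} show that it is $\CC$-complete, and they give fast algorithms that find other fair allocations on the hard instances.

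These lower bounds have two limitations. First, the reduction chooses the order or the endowment, and uses it to schedule the gates of a circuit. A lottery destroys this schedule. Indeed, the greedy algorithms for maximal independent set and maximal matching are $\PT$-complete and $\CC$-complete for a given order. Yet on every graph they finish in $O(\log n)$ parallel rounds, with high probability, when the order of the vertices or edges is random \cite{BFS12,FN18}. RSD itself has fast local algorithms when the lists are short and random \cite{HMV}. Second, the bounds concern one particular rule, and leave open that an equally fair and efficient outcome is easy to find. We therefore ask two questions. Can RSD be run in parallel? Can any rule be fair and efficient in parallel?

Computing the exact probabilities of RSD is $\#\PT$-hard \cite{ABB13,SS15}, but this says nothing about drawing a sample or about additive approximation, both of which take polynomial time. We know of no earlier parallel hardness result for these two tasks, or for PS.

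Our contributions are the following. All hardness results are for worst-case preference profiles.
\begin{itemize}
\item Unless $\CC\subseteq\RNC$, no $\RNC$ algorithm samples RSD within total variation distance $1-n^{-c}$ (Theorem~\ref{thm:sample}). This carries over to the \textsc{Ranking} algorithm for online matching and to the core under a random endowment (Corollary~\ref{cor:core}).
\item Approximating the matrix of RSD or of PS with total absolute error $n/100$ is $\CC$-hard (Theorem~\ref{thm:approx}). For PS it is $\CC$-complete (Corollary~\ref{cor:ps}).
\item Finding an ordinally efficient $\eps$-envy-free assignment is in $\RNC$ for $\eps=1/\mathrm{polylog}(n)$, $\CC$-complete for $\eps=n^{-\alpha}$, and $\PT$-complete for $\eps=0$ (Theorems~\ref{thm:alg}, \ref{thm:efcc} and~\ref{thm:p}). The two lower bounds use incomplete lists.
\end{itemize}

The main difficulty is that a lottery averages. When two large groups of agents compete for the same houses, the fractions served in the two groups move toward each other. A bit stored in such a fraction fades whenever it is used, and sampling noise soon hides it. We overcome this with \textit{counter-current exchange}, a principle from heat engineering: two bodies can almost swap their temperatures if they are cut into pieces that touch in the right order (see, e.g., \cite{MP17}). We show that preference lists can express a \textit{one-way} contact, and that a counter-current exchanger made of one-way contacts is an almost lossless comparator gate.

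We also use two ideas from the theory of large markets. Che and Kojima \cite{CK10} show that RSD converges to PS as a market is replicated. Liu and Pycia \cite{LP16} show that envy-freeness and ordinal efficiency force PS when all preference orders are present. We prove the versions that we need, with polynomial bounds, for our instances.

Section~2 gives the definitions. Section~3 treats RSD. Section~4 treats envy-free and efficient assignments. Section~5 lists open problems.

\section{Preliminaries}
An instance has a set $A$ of $n$ agents and a set $H$ of $m$ houses. Each agent has a strictly ordered list of acceptable houses. A \textit{prefix} of an agent is the set of houses in an initial segment of its list. An \textit{assignment} is a nonnegative matrix $x=(x_{ih})$, supported on acceptable pairs, whose row and column sums are at most $1$. A matching is a $0/1$ assignment. We write $x_i(U)=\sum_{h\in U}x_{ih}$ and $a_+=\max(a,0)$.

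\begin{definition}[RSD and PS]
In \textit{serial dictatorship}, the agents are processed in a given order, and each takes its best remaining acceptable house, if there is one. RSD uses a uniformly random order. The \textit{RSD matrix} is the expectation of the resulting matching. In PS, all agents simultaneously eat their best unfinished acceptable house at unit speed during the time interval $[0,1]$. The \textit{PS matrix} records the amounts eaten.
\end{definition}

\begin{definition}[Envy-Freeness]
An assignment $x$ is \textit{$\eps$-envy-free} if $x_j(U)\le x_i(U)+\eps$ for all agents $i,j$ and all prefixes $U$ of $i$. It is \textit{envy-free} if this holds with $\eps=0$.
\end{definition}

\begin{definition}[Ordinal Efficiency]
An assignment $y\ne x$ \textit{dominates} $x$ if $y_i(U)\ge x_i(U)$ for all agents $i$ and all prefixes $U$ of $i$. An assignment is \textit{ordinally efficient} if no assignment dominates it.
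\end{definition}

The PS matrix is envy-free, ordinally efficient and computable in polynomial time \cite{BM01,CK10}. Every ordinally efficient $x$ has the following two properties, since otherwise a small transfer or swap would give a dominating assignment.
\begin{itemize}
\item[(E1)] If a prefix $U$ of $i$ contains a house that is not fully allocated, then $x_i(U)=1$.
\item[(E2)] If $i$ prefers $h$ to $g$, $j$ prefers $g$ to $h$, and $x_{ig}>0$, then $x_{jh}=0$.
\end{itemize}

A \textit{comparator circuit} consists of wires with given initial bits and a sequence of gates. A gate replaces the bits $p,q$ on two wires by $\min(p,q)$ and $\max(p,q)$. The class $\CC$ consists of the problems logspace reducible to finding the final bit on a designated wire \cite{MS92}.

A search problem is \textit{in} $\CC$ if it can be solved in logspace with nonadaptive queries to a problem in $\CC$. It is \textit{hard} for a class if every problem in the class can be decided by building one instance in logspace and applying a logspace test to an arbitrary valid solution. It is \textit{complete} if it is both in the class and hard for it. The objects in our reductions are indexed by a constant number of polynomially bounded counters. Our tests only compare sums of rational numbers, which takes logarithmic space \cite{HAB02}.

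We use the following known results.
\begin{lemma}\label{lem:known}
\begin{enumerate}
\item The outcome of serial dictatorship for a given order can be computed in $\CC$. A Pareto optimal matching can be computed in $\RNC^2$ \cite{ZG19}.
\item Every Pareto optimal matching is the outcome of serial dictatorship for some order \cite{AS98,ACMM04}.
\item If $m=n$ and the lists are complete, then the core (the top trading cycle outcome) under a uniformly random endowment has the same distribution as RSD \cite{AS98}.
\item The empirical distribution function of $N$ independent samples is uniformly within $\beta$ of the true one, except with probability at most $2e^{-2N\beta^2}$ \cite{Mas90}.
\end{enumerate}
\end{lemma}

\section{Parallel Complexity of Random Serial Dictatorship}
We first describe a deterministic process that RSD follows closely on suitable instances. We then show that this process can evaluate comparator circuits.

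\subsection{Pouring Programs}
\begin{definition}[Pouring Program]
A \textit{pouring program} has $W$ \textit{lanes} and a sequence of $T$ \textit{pours} $(S_t,c_t)$, where $S_t$ is a nonempty set of lanes and $c_t>0$ is a rational volume. Each lane $v$ has a \textit{level}, initially $\ell_v^0=0$. Pour $t$ finds the unique $\lambda$ with
\[
\sum_{v\in S_t}(\lambda-\ell^{t-1}_v)_+=c_t
\]
and sets $\ell^t_v=\max(\ell_v^{t-1},\lambda)$ for $v\in S_t$. The other levels do not change.
\end{definition}

Thus a pour raises the lowest lanes of $S_t$ first, as water would. The next lemma shows that errors in carrying out the pours only add up.

\begin{lemma}\label{lem:stable}
Let $y^0=0,y^1,\dots,y^t$ be vectors indexed by the lanes. Suppose that for each $1\le r\le t$, the vector $y^r$ agrees with $y^{r-1}$ outside $S_r$, and there is a number $\lambda_r$ such that
\begin{align}
|y_v^r-\max(y_v^{r-1},\lambda_r)|&\le\delta\qquad\text{for all }v\in S_r,\label{eq:level}\\
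\Big|\sum_{v\in S_r}(y_v^r-y_v^{r-1})-c_r\Big|&\le\delta.\label{eq:volume}
\end{align}
Then $\|y^t-\ell^t\|_\infty\le3Wt\delta$.
\end{lemma}
\begin{proof}
A pour is a monotone map on level vectors, and it commutes with adding a constant to all levels. Hence it does not increase $\ell_\infty$ distances. It thus suffices to show that $y^r$ is within $3W\delta$ of the result of applying pour $r$ exactly to $y^{r-1}$.

Let $F(\lambda)=\sum_{v\in S_r}(\lambda-y_v^{r-1})_+$, and let $F(\lambda^*)=c_r$. The hypotheses give $|F(\lambda_r)-F(\lambda^*)|\le(W+1)\delta$. Every summand of $F$ is nondecreasing, so the same bound holds for each summand. Together with \eqref{eq:level}, this gives $|y_v^r-\max(y_v^{r-1},\lambda^*)|\le(W+2)\delta\le3W\delta$.
\end{proof}

We turn a program into a housing allocation instance $I$ as follows. Take an integer $L$ such that all levels of the program are at most $L-1$, and a positive integer $Q$ such that every $Qc_t$ is an integer.

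\h (1) Each lane consists of $LQ$ agents. Thus $n=WLQ$.

\h (2) Each pour $t$ has a \textit{block} $B_t$ of $Qc_t$ houses.

\h (3) The houses have one common order: first $B_1$, then $B_2$, and so on.

\h (4) An agent of lane $v$ lists the houses of the blocks $B_t$ with $v\in S_t$, in this order.

\noindent The levels of an assignment $x$ are defined by
\[
\ell_v^t(x)=\frac1Q\sum_{i\text{ in lane }v}x_i(B_1\cup\dots\cup B_t)\in[0,L].
\]

\begin{lemma}\label{lem:follow}
Let $0<\xi\le1$ and $Q\ge WL^3(3WT/\xi)^4$. With probability at least $1-2^{-\sqrt n}$, the RSD matching $\mu$ of $I$ allocates every house and satisfies $|\ell_v^t(\mu)-\ell_v^t|\le\xi$ for all $v,t$. The levels of the RSD matrix are within $2\xi$ of those of the program. The levels of the PS matrix equal those of the program.
\end{lemma}
\begin{proof}
Give the agents independent uniform tickets in $[0,L]$, and let them choose in increasing order of tickets. Let $G_v(\lambda)$ be the number of tickets at most $\lambda$ in lane $v$, divided by $Q$. Put $\delta=\xi/(3WT)$. By Lemma~\ref{lem:known}(4), we have $|G_v(\lambda)-\lambda|\le\delta$ for all $v$ and all $\lambda\in[0,L]$, except with probability at most $2We^{-2Q\delta^2/L}$. The bound on $Q$ gives $Q\delta^2/L\ge\sqrt n\ge\ln(2W)$, so this probability is at most $2^{-\sqrt n}$. Assume that the tickets satisfy these inequalities.

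The first house goes to the agent with the smallest ticket among those who accept it. Deleting this house and this agent does not change the other choices. By induction, $\mu$ has the following description, which is the duality of \cite{KVV90}:
\begin{quote}
$(*)$ The houses are processed in the common order. Each goes to the unmatched agent with the smallest ticket among those who accept it, if there is one.
\end{quote}
In particular, the agents of a lane are served in the order of their tickets.

We verify \eqref{eq:level} and \eqref{eq:volume} for $\ell^t(\mu)$ by induction on $t$. By Lemma~\ref{lem:stable}, $\ell^{t-1}(\mu)$ is within $\xi\le1$ of $\ell^{t-1}$. Hence the number of unmatched agents who accept $B_t$ is at least
\[
Q\sum_{v\in S_t}(L-1-\ell_v^{t-1})\ge Q\sum_{v\in S_t}(\ell^t_v-\ell_v^{t-1})=|B_t|.
\]
So $B_t$ is fully allocated, which gives \eqref{eq:volume}. Let $\lambda_t$ be the largest ticket that receives a house of $B_t$. For $v\in S_t$ we have $\ell_v^t(\mu)=\max(\ell_v^{t-1}(\mu),G_v(\lambda_t))$, which gives \eqref{eq:level}. Lemma~\ref{lem:stable} now proves the first claim. The second follows by taking expectations, since $L2^{-\sqrt n}\le\xi$.

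For the PS matrix $x$, let $\lambda_t/L$ be the time at which $B_t$ is finished, or $1$ if it is never finished. An agent eats from a prefix until the whole prefix is finished. Hence $\ell_v^t(x)=\max(\ell_v^{t-1}(x),\lambda_t)$ for $v\in S_t$. If $\ell^{t-1}(x)=\ell^{t-1}$, the count above shows that $B_t$ is finished, and so $\ell^t(x)=\ell^t$.
\end{proof}

\subsection{Simulating Comparator Circuits by Valves}
\begin{definition}[Valve Network]
A \textit{valve network} has $W$ lanes with initial \textit{values} $z_v\in\{0,1\}$, and a sequence of $D$ \textit{valves}. The valve $u\to v$ does nothing if $z_u\le z_v$. Otherwise it replaces both values by $(z_u+z_v)/2$.
\end{definition}

All values stay in $[0,1]$. The pouring program of a network is shown in Fig.~\ref{fig:program}. It has $T=W(D+1)$ pours.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{5in}
\textbf{Step $0$:}\\
\h For each lane $w$, pour volume $1+z_w$ into $\{w\}$. \hfill (private pours)\\[2pt]
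\textbf{Step $d$}, for $d=1,\dots,D$, where the $d$-th valve is $u\to v$:\\
\h For each lane $w\ne u$, pour volume $1$ into $\{w\}$. \hfill (private pours)\\
\h Then pour volume $1$ into $\{u,v\}$. \hfill (shared pour)
\end{minipage}}
\caption{The Pouring Program of a Valve Network\label{fig:program}}
\end{figure}

\begin{lemma}\label{lem:valve}
After step $d$, each lane $w$ has level $d+1+z_w$, where $z_w$ is its value after $d$ valves. The shared pour of a valve $u\to v$ raises $u$ by at least $1/2$.
\end{lemma}
\begin{proof}
We use induction on $d$. Before the shared pour, $u$ has level $d+z_u$ and $v$ has level $d+1+z_v$. If $z_u\le z_v$, the whole volume goes to $u$. Otherwise both lanes end at $d+1+(z_u+z_v)/2$, and $u$ rises by $1-(z_u-z_v)/2$.
\end{proof}

A single valve is a poor comparator, since it maps $(1,0)$ to $(1/2,1/2)$. We therefore store a bit in a \textit{bundle} of $k$ lanes. The \textit{exchanger} on two bundles $u_1,\dots,u_k$ and $v_1,\dots,v_k$ consists of the $k^2$ valves $u_i\to v_j$, in lexicographic order of $(i,j)$.

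\begin{lemma}\label{lem:exchange}
Suppose that every $u_i$ has value $p$ and every $v_j$ has value $q$, where $p,q\in\{0,1\}$. After the exchanger, the values are within $\ell_1$ distance $\sqrt{2k}$ of the vector with $\min(p,q)$ on every $u_i$ and $\max(p,q)$ on every $v_j$.
\end{lemma}
\begin{proof}
If $p\le q$, no value changes. Let $p=1$ and $q=0$. Let $a(i,j)$ be the probability that a fair coin shows its $j$-th head before its $i$-th tail, with $a(i,0)=1$ and $a(0,j)=0$ for $i,j\ge1$. For $i,j\ge1$ we have
\[
a(i,j-1)\ge a(i-1,j)\qquad\text{and}\qquad a(i,j)=\frac{a(i,j-1)+a(i-1,j)}2 .
\]
By induction, the valve $u_i\to v_j$ finds the values $a(i,j-1)$ and $a(i-1,j)$, and leaves $a(i,j)$ on both lanes.

Let $X$ be the number of tails before the $k$-th head. It has mean $k$ and variance $2k$. The total value left on $u_1,\dots,u_k$ is
\[
\sum_{i=1}^ka(i,k)=\sum_{i=1}^k\Pr[X<i]=\mathbb E(k-X)_+=\tfrac12\mathbb E|X-k|\le\tfrac12\sqrt{2k}.
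\]
Valves preserve the sum of the values, so $v_1,\dots,v_k$ fall short of $1$ by the same total.
\end{proof}

Let $C$ be a comparator circuit with at most $s$ wires and at most $s$ gates. Put $k=128s^2$. The network $N(C)$ has one bundle for each wire, with all lanes initialized to the bit on that wire. It has one exchanger for each gate.

\begin{lemma}\label{lem:circuit}
After each exchanger of $N(C)$, the average value of each bundle is within $1/8$ of the bit on its wire after the corresponding gate of $C$.
\end{lemma}
\begin{proof}
A valve $V$ maps $(z_u,z_v)$ to $(\min(z_u,\bar z),\max(z_v,\bar z))$, where $\bar z=(z_u+z_v)/2$. So it is monotone and preserves sums. Such a map does not increase $\ell_1$ distances \cite{CT80}. Indeed, $|Vz-Vz'|\le V(\max(z,z'))-V(\min(z,z'))$ holds in every coordinate, and the right side sums to $\|z-z'\|_1$.

Compare the network with the vector that has the correct bit on every lane. By Lemma~\ref{lem:exchange} and the triangle inequality, each exchanger adds at most $\sqrt{2k}=16s$ to their $\ell_1$ distance. So the distance never exceeds $16s^2=k/8$.
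\end{proof}

\subsection{Hardness of Sampling}
We can now prove our main result on RSD.

\begin{theorem}\label{thm:sample}
From a comparator circuit $C$ one can build in logspace an instance, in which all lists follow one common order, with the following property. A logspace procedure applied to one RSD matching returns the bits on all wires of $C$ after all gates, with probability at least $1-2^{-\sqrt n}$.

Consequently, suppose that for some constant $c$, an $\RNC$ algorithm samples on every such instance a distribution within total variation distance $1-n^{-c}$ of RSD. Then $\CC\subseteq\RNC$.
\end{theorem}
\begin{proof}
Build the instance $I$ for the program of $N(C)$, with $L=D+3$, $\xi=1/8$ and $Q=WL^3(24WT)^4$. All these numbers are polynomially bounded in $s$. Given a matching $\mu$, a wire, and a gate whose exchanger ends at step $d$, take the average level of the bundle of the wire in $\mu$ after step $d$. Subtract $d+1$ and round to the nearest integer. In the event of Lemma~\ref{lem:follow}, Lemmas~\ref{lem:valve} and~\ref{lem:circuit} show that every number being rounded is within $1/4$ of the correct bit.

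A sample from the assumed algorithm therefore gives the correct table of bits with probability at least $n^{-c}-2^{-\sqrt n}$. This is at least $n^{-c}/2$ for all large enough circuits. A table can be checked in $\NC$, by testing every gate separately. Draw $O(n^c)$ samples in parallel, and answer from a table that passes the check. This succeeds with probability at least $2/3$ and never gives a wrong answer.
\end{proof}

Conversely, once the order has been drawn, RSD is a $\CC$ computation by Lemma~\ref{lem:known}(1).

The \textsc{Ranking} algorithm \cite{KVV90} orders the offline vertices of a bipartite graph uniformly at random. It matches each arriving vertex to its first free neighbor in this order.

\begin{corollary}\label{cor:core}
Each of the following implies $\CC\subseteq\RNC$, for any constant $c$.
\begin{enumerate}
\item An $\RNC$ algorithm, given any bipartite graph and arrival order, samples the output of \textsc{Ranking} within total variation distance $1-n^{-c}$, where $n$ is the number of offline vertices.
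\item An $\RNC$ algorithm, for every profile of complete lists with $m=n$, outputs the core with probability at least $n^{-c}$ when the endowment is uniformly random.
\end{enumerate}
\end{corollary}
\begin{proof}
1). By $(*)$, RSD on $I$ is \textsc{Ranking} with the houses arriving in the common order.

2). The instance $I$ has $m\le W(L-1)Q<n$. Add $n-m$ dummy houses. Extend each list first by the dummy houses and then by all remaining houses. In the event of Lemma~\ref{lem:follow}, exactly $n-m$ agents are unmatched in $I$. For the same order in the new instance, these agents take the dummy houses and all other agents choose as before. By Lemma~\ref{lem:known}(3), the core under a random endowment thus gives the correct table with probability at least $1-2^{-\sqrt n}$. We conclude as in Theorem~\ref{thm:sample}.
\end{proof}

\subsection{Hardness of Approximating the Assignment Probabilities}
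In Theorem~\ref{thm:sample}, the answer is read from a small part of the matching. We now make a constant fraction of the assignment depend on it. The idea is to turn the output bit into a slope along a long path of lanes. The slope lasts for a long time, and during this time it biases the pours in the middle of the path.

\begin{theorem}\label{thm:approx}
It is $\CC$-hard to compute a matrix $y$ with $\sum_{i,h}|y_{ih}-x_{ih}|\le n/100$, where $x$ is the RSD matrix. The same holds when $x$ is the PS matrix. Both statements hold even if all lists follow one common order.
\end{theorem}
\begin{proof}
Let $C$ be a comparator circuit with output bit $b$, and let $N(C)$ have $W$ lanes and $D$ valves. Put $K=8W(D+5)$ and $R=KW$. We build a larger pouring program in three stages. We use twice the following fact: pouring volume $r$ into $r$ lanes whose levels differ by at most $1$ brings all of them to their average level plus $1$.

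\textit{Stage 1.} Run $K^2$ disjoint copies of the program of $N(C)$. In each copy, pour volume $k$ into the output bundle. Its lanes reach level $D+2+z$, where $z\in[0,1]$ and $|z-b|\le1/8$ by Lemma~\ref{lem:circuit}. Call one such lane in each copy \textit{hot}. A \textit{cold} lane is a new lane that receives a single pour of volume $D+2$.

\textit{Stage 2.} For each $p=1,\dots,2K$, form a group of $R$ lanes, of which $\lfloor(p-1)/2\rfloor$ are hot and the rest are cold. The groups are disjoint and use $K(K-1)$ hot lanes in total. Pour volume $R$ into each group. The lanes of group $p$ reach level $D+3+\lfloor(p-1)/2\rfloor\gamma$, where $\gamma=z/R$.

Arrange these lanes into $R$ disjoint paths, each with a lane of group $p$ in position $p$. For $|j|<K$, \textit{joint} $j$ of a path consists of its left lane, in position $K+j$, and its right lane, in position $K+j+1$. The \textit{gap} of a joint is the right level minus the left level. At this point even joints have gap $\gamma$ and odd joints have gap $0$.

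\textit{Stage 3.} For $\tau=0,\dots,K^2/4-1$, perform the following round on every path. Pour volume $1/R$ into each joint $j\equiv\tau\pmod 2$. If $\tau$ is even, also pour volume $1/(2R)$ into each of the two end lanes.

If a joint has gap $g\in[0,1/R]$, its pour brings both lanes to their average level plus $1/(2R)$. The left lane receives $g$ more than the right lane. For $j\equiv\tau\pmod2$, let $g_\tau(j)$ be the gap before round $\tau$, and put $g_\tau(\pm K)=0$. The joints of the other parity have gap $0$ before this round. By induction on $\tau$,
\[
g_{\tau+1}(j)=\frac{g_\tau(j-1)+g_\tau(j+1)}2,\qquad
\gamma\Big(1-\frac{j^2+\tau}{K^2}\Big)_+\le g_\tau(j)\le\gamma .
\]
The lower bound uses that the average of $(j-1)^2$ and $(j+1)^2$ is $j^2+1$.

Call a pour of Stage 3 \textit{central} if it is into a joint with $-K/2<j\le K/2$. There are $RK^3/8$ central pours, and each finds a gap in $[\gamma/2,\gamma]$. Let $\Phi$ be the total volume that the central pours give to left lanes, minus the total that they give to right lanes. Then $zK^3/16\le\Phi\le zK^3/8$, and so
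\[
\Phi\le\frac{2K^3}{128}\ \text{ if }b=0,\qquad\qquad\Phi\ge\frac{7K^3}{128}\ \text{ if }b=1 .
\]

The program has at most $K^2W+2KR=3KR$ lanes. Each round raises the highest level by at most $1/(2R)$, so all levels are at most $D+4+K^2/(8R)=2D+9$. Build the instance $I$ with $L=2D+10=K/(4W)$. Choose for $Q$ a polynomially bounded multiple of $2R$ that satisfies Lemma~\ref{lem:follow} for this program with $\xi=1/(128R)$. Then $n\le3KR\cdot LQ=\frac34K^3Q$.

Define $\Phi(y)$ for a matrix $y$ in the same way, from its levels. This is a linear function of the entries of $y$ with coefficients $0$ and $\pm1/Q$. Each central pour contributes a signed sum of four levels. So for either matrix $x$, Lemma~\ref{lem:follow} gives $|\Phi(x)-\Phi|\le8\xi\cdot RK^3/8=K^3/128$. Moreover, $|\Phi(y)-\Phi(x)|\le n/(100Q)<K^3/128$. Hence $b=1$ if and only if $\Phi(y)>4K^3/128$.
\end{proof}

\section{Parallel Complexity of Envy-Free and Efficient Assignments}
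We now allow any ordinally efficient $\eps$-envy-free assignment as the output. We give the upper bounds first.

\subsection{A Parallel Algorithm}
Algorithm 1, shown in Fig.~\ref{fig:alg}, is a discrete form of PS. Repeated matching is used in a similar way for indivisible goods in \cite{GHHK26}.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{5in}
Cut each house into $J$ shares.\\
Each agent ranks the shares of its acceptable houses by house, and then by index.\\
\textbf{for} $r=1,\dots,J$:\\
\h Find a Pareto optimal matching of the agents to the remaining shares.\\
\h Give each agent its share, and remove the matched shares.\\
Output $x_{ih}:=(\text{number of shares of $h$ given to $i$})/J$.
\end{minipage}}
\caption{Algorithm 1: An Efficient Assignment with Envy at Most $1/J$\label{fig:alg}}
\end{figure}

\begin{theorem}\label{thm:alg}
For $0<\eps<1$, an ordinally efficient $\eps$-envy-free assignment can be found in randomized parallel time $O(\eps^{-1}\log^2(nm/\eps))$ with $\mathrm{poly}(n,m,1/\eps)$ processors. If $1/\eps$ is polynomially bounded, the problem is also in $\CC$.
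\end{theorem}
\begin{proof}
Run Algorithm 1 with $J=\lceil1/\eps\rceil$. Let $U$ be a prefix of $i$. If $j$ gets a share from $U$ in round $r+1$, then this share was free after round $r$. So $i$ got a share from $U$ in round $r$. Hence $x_j(U)\le x_i(U)+1/J$.

By Lemma~\ref{lem:known}(2), the run can be viewed as a sequence of turns in which an agent takes its best remaining share. Give the finished houses positive prices that strictly decrease in the order in which they are finished. Give the other houses price $0$. If $x_{ih}>0$, then every house that $i$ prefers to $h$ has a higher price than $h$. If $x_i(H)<1$, then every house acceptable to $i$ has a positive price. An assignment that dominates $x$ arises by moving mass, possibly unassigned mass, up the lists. It would therefore cost more than $x$. This is impossible, since $x$ fully allocates every house of positive price.

The time bound follows from Lemma~\ref{lem:known}(1). If we instead use serial dictatorship in every round, the whole run is one serial dictatorship with $nJ$ agents and $mJ$ shares, which is in $\CC$.
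\end{proof}

\begin{corollary}\label{cor:ps}
For each constant $c>0$, approximating the PS matrix with total absolute error $n^{-c}$ is $\CC$-complete. So is approximating it with total absolute error $n/100$.
\end{corollary}
\begin{proof}
Hardness is Theorem~\ref{thm:approx}. For membership, it suffices to show that each entry of the output of Algorithm 1 is within $(4m+2)/J$ of the PS matrix.

Let $x$ be the matrix of one of the two processes. Let $t_h$ be the time at which it finishes $h$, where round $r$ counts as time $r/J$, and $t_h=1$ if $h$ is never finished. Let $t(U)=\max_{h\in U}t_h$ and $t(\emptyset)=0$. Define $x'$ and $t'$ in the same way for the other process. For each prefix $U$ of $i$ we have $t(U)-1/J\le x_i(U)\le t(U)$, and likewise for $x'$.

List the houses in the order in which the first process finishes them, with unfinished houses last. We claim that the $r$-th house $h$ has $t'_h\le t_h+2r/J$. Consider the first house for which this fails. Then $t_h<1$, so $x$ fully allocates $h$. Let $x_{ih}>0$, and let $U$ be the set of houses that $i$ prefers to $h$. They all precede $h$ in the list, so
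\[
x'_{ih}\ge t'_h-1/J-t'(U)>t_h-t(U)+1/J\ge x_{ih}.
\]
Summing over these agents shows that $x'$ allocates more than one unit of $h$, a contradiction. By symmetry, $|t_h-t'_h|\le2m/J$ for all $h$. So the prefix sums of $x$ and $x'$ differ by at most $(2m+1)/J$, and the entries by at most twice this.
\end{proof}

\subsection{Hardness for Inverse Polynomial Envy}
Envy-freeness and efficiency do not by themselves force an assignment of $I$ to follow the pouring program. We add a few agents, called \textit{auditors}, whose presence does force this.

Take a valve network with $W$ lanes and $D$ valves, and its program with $T$ pours. Build $I$ with $L=D+3$ and $Q=48WLT^2$. Let $U_w^t$ be the union of the blocks $B_r$ with $r\le t$ and $w\in S_r$. We obtain the instance $I^+$ by two changes.
\begin{enumerate}
\item Each block of step $d$ gets $d+1$ extra houses. They are listed like the other houses of that block.
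\item Each pour $t$ gets $L$ auditors, each \textit{attached} to a lane of $S_t$. For the shared pour of a valve $u\to v$, one auditor is attached to $v$ and the others to $u$. An auditor of pour $t$ attached to $w$ accepts exactly $U_w^t$, and ranks it in the \textit{reverse} of the common order.
\end{enumerate}
Auditors belong to no lane, and $\ell_w^t(x)$ is defined as before. The extra houses are needed only in Section~\ref{sec:exact}.

\begin{lemma}\label{lem:audit}
Let $x$ be an ordinally efficient $\eps$-envy-free assignment of $I^+$, where $\eps\le1/(96WLT)$. Then $x$ fully allocates every block, and $|\ell_w^t(x)-\ell_w^t|\le1/8$ for all $w,t$.
\end{lemma}
\begin{proof}
Fix a pour $t$. Choose one of its auditors $a_0$, and put $\lambda_t=Lx_{a_0}(B_t)$. Let $a$ be any auditor of this pour, attached to a lane $w$. The set $B_t$ is a prefix of both $a$ and $a_0$. The set $U_w^t$ is a prefix of $a$ and of every agent of lane $w$. Applying $\eps$-envy-freeness in both directions, and averaging over the lane, gives
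\begin{equation}\label{eq:envy}
|Lx_a(B_t)-\lambda_t|\le L\eps,\qquad|Lx_a(U_w^t)-\ell_w^t(x)|\le L\eps .
\end{equation}
The agents of lane $w$ prefer $U_w^{t-1}$ to $B_t$, while $a$ has the opposite preference. By (E2),
\begin{equation}\label{eq:swap}
\ell_w^t(x)>\ell_w^{t-1}(x)\quad\Longrightarrow\quad x_a(U_w^{t-1})=0 .
\end{equation}
By \eqref{eq:envy}, we always have $\ell_w^t(x)\ge\lambda_t-2L\eps$. If the level of $w$ rises, then \eqref{eq:envy} and \eqref{eq:swap} also give $\ell_w^t(x)\le\lambda_t+2L\eps$. In either case,
\begin{equation}\label{eq:max}
|\ell_w^t(x)-\max(\ell_w^{t-1}(x),\lambda_t)|\le2L\eps .
\end{equation}
Every lane of $S_t$ has an auditor, so \eqref{eq:level} holds with $\delta=1/(24WT)$.

We prove by induction on $t$ that $B_t$ is fully allocated and that \eqref{eq:volume} holds. By Lemma~\ref{lem:stable}, $\ell^{t-1}(x)$ is within $1/8$ of $\ell^{t-1}$. Suppose that $B_t$ is not fully allocated. Then (E1) gives $\ell_w^t(x)=L\ge\ell_w^t+1$ for all $w\in S_t$. The lanes would then hold at least $Q(c_t+7/8)$ units of $B_t$, which has at most $Qc_t+L$ houses. This is a contradiction. So $B_t$ is fully allocated. It has at most $L$ extra houses, and all auditors together hold at most $LT$ units. Hence the error in \eqref{eq:volume} is at most $LT/Q\le\delta$. Lemma~\ref{lem:stable} completes the proof.
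\end{proof}

\begin{theorem}\label{thm:efcc}
For each fixed $\alpha>0$, finding an ordinally efficient $n^{-\alpha}$-envy-free assignment is $\CC$-complete.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{thm:alg}. For hardness, build $I^+$ for $N(C)$. Add polynomially many agents with empty lists, so that $n^{-\alpha}\le1/(96WLT)$. By Lemmas~\ref{lem:valve}, \ref{lem:circuit} and~\ref{lem:audit}, in every valid solution the final average level of the output bundle is within $1/4$ of $D+1+b$, where $b$ is the output of $C$.
\end{proof}

\subsection{Hardness for Exact Envy-Freeness}\label{sec:exact}
When $\eps=0$, exponentially small differences between levels can be read. We can then copy a bit at the price of shrinking it, which supplies the fan-out that comparator circuits lack. At this precision the houses taken by the auditors matter, so we first compute their effect exactly.

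\begin{lemma}\label{lem:exact}
Let $x$ be an ordinally efficient envy-free assignment of $I^+$. Put $\kappa=Q/(Q+1)$ and $\rho=(Q+1)/(2Q+1)$. Write the level of lane $w$ in $x$ after step $d$ as $d+1+\kappa^{d+1}\zeta_w$, and call $\zeta_w$ its \emph{reading}. After step $0$, the readings are the initial values of the network. The step of a valve $u\to v$ acts on the readings as follows.
\begin{enumerate}
\item Lanes other than $u$ and $v$ keep their readings.
\item If $\zeta_u\ge\zeta_v$, both readings become $\rho\zeta_u+(1-\rho)\zeta_v$.
\item If $\zeta_u<\zeta_v$, lane $u$ keeps its reading.
\end{enumerate}
\end{lemma}
\begin{proof}
We use \eqref{eq:envy}--\eqref{eq:max} with $\eps=0$. The $L$ auditors of pour $t$ together hold exactly $\lambda_t$ units of $B_t$. By Lemmas~\ref{lem:valve} and~\ref{lem:audit}, the level of a lane in $x$ strictly rises at each of its private pours. The same holds for $u$ at the shared pour of $u\to v$. In these cases the new level is $\lambda_t$, and the attached auditors hold nothing outside $B_t$.

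It remains to consider the auditor attached to $v$ at a shared pour $t$. It holds $(\ell_v^t(x)-\lambda_t)/L$ units outside $B_t$. Lane $v$ holds part of its private block of the same step, so by (E2) the auditor holds nothing from any earlier block. Hence all of this amount lies in that private block.

We now count the houses of each block, all of which are allocated. In step $0$ the count is $Q\lambda_t+\lambda_t=Q(1+z_w)+1$. This gives $\lambda_t=1+\kappa z_w$, as claimed.

Consider step $d\ge1$, and write the level of $w$ before this step as $d+e_w$, so that $e_w=\kappa^d\zeta_w$. For $w\ne u,v$, write the new level as $d+1+e'_w$. The count for its block is
\[
Q(1+e_w'-e_w)+(d+1+e'_w)=Q+d+1 .
\]
So $e'_w=\kappa e_w$, which proves (1). Let the numbers $\lambda_t$ of the private pour of $v$ and of the shared pour be $d+1+p$ and $d+1+q$, respectively. Then $u$ ends at $d+1+q$, and $v$ ends at $d+1+\max(p,q)$. The counts for these two blocks simplify to
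\[
(Q+1)p+\frac{(p-q)_+}{L}=Qe_v,\qquad(Q+1)q+Q(q-p)_+=Qe_u .
\]
Subtracting them shows that $q-p$ has the same sign as $e_u-e_v$. If $q\ge p$, then $p=\kappa e_v$ and $q=\kappa(\rho e_u+(1-\rho)e_v)$, which proves (2). If $q<p$, then $q=\kappa e_u$, which proves (3).
\end{proof}

\begin{theorem}\label{thm:p}
Finding an ordinally efficient envy-free assignment is $\PT$-complete. In particular, computing the PS matrix exactly is $\PT$-complete.
\end{theorem}
\begin{proof}
PS finds such an assignment in polynomial time. For hardness, we reduce from the value problem for circuits of OR and NOT gates, which is $\PT$-complete \cite{Lad75}. We build a valve network whose readings evaluate the circuit under the rules of Lemma~\ref{lem:exact}. The same network works for every $\rho\in(0,1)$, so it does not depend on $Q$. When rule (3) applies, lane $v$ is never used again.

We first rewrite the circuit in layers. An \textit{OR layer} has only gates $f\vee g$. An \textit{AND layer} has only gates $f\wedge g$ in which at least one input is guaranteed to be true. We maintain the constants $0$ and $1$, and every bit computed so far together with its negation. A bit $f$ is carried through a layer as $f\vee f$ or as $f\wedge1$. A NOT gate is only a renaming. For a gate $f\vee g$, an OR layer computes $f\vee g$ and $\neg f\vee g$. An AND layer then computes
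\[
\neg(f\vee g)=(\neg f\vee g)\wedge\neg g ,
\]
in which one of the two inputs is always true. Let $M$ bound the number of gates in a layer.

The invariant between layers is that there are numbers $0\le a<b$ such that each maintained bit has a lane with reading $a$ if it is false and $b$ if it is true. Initially $a=0$ and $b=1$.

\textit{Copying.} A valve from a lane with reading $\zeta\ge0$ to a new lane with initial value $0$ leaves $\rho\zeta$ on both. Applying this to all maintained lanes doubles the number of copies, and replaces $(a,b)$ by $(\rho a,\rho b)$. We do this $\lceil\log_2(6M)\rceil$ times before each layer. Each gate can then use six lanes of its own, holding its inputs and constants. The rules commute with increasing affine maps, so we describe the gates with $a=0$ and $b=1$.

\textit{Adding.} Take lanes with readings $f,g\in\{0,1\}$. A valve from a constant $1$ to the first lane leaves $\rho+(1-\rho)f\ge\rho$ on it. A valve from the second lane to a constant $0$ leaves $\rho g\le\rho$ on it. A valve from the first lane to the second then leaves
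\[
\sigma=\rho^2+\rho(1-\rho)(f+g)
\]
on both. Rule (2) applies to all three valves.

\textit{AND layer.} Here $f+g\in\{1,2\}$. So $\sigma=\rho$ if $f\wedge g$ is false, and $\sigma=2\rho-\rho^2>\rho$ if it is true. We take a lane with reading $\sigma$ as the output.

\textit{OR layer.} A valve from a constant $1$ to a constant $0$ gives a lane $u$ with reading $\rho$. Apply a valve from $u$ to a lane with reading $\sigma$, and take $u$ as the output. If $f\vee g$ is true, then $\sigma\ge\rho$ and $u$ keeps the reading $\rho$. Otherwise $\sigma=\rho^2$, and the reading of $u$ becomes $\rho^2(2-\rho)<\rho$.

In both kinds of layer, all outputs use the same two readings, so the invariant is restored. The network has polynomial size. Build $I^+$ for it. In every ordinally efficient envy-free assignment, the lane of the output bit ends at a higher level than the lane of its negation if and only if the circuit outputs $1$.
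\end{proof}

\section{Conclusion}
We have shown that a random order does not make serial dictatorship easier to parallelize in the worst case. We have also shown that fair and efficient assignment passes from $\RNC$ to $\CC$-complete to $\PT$-complete as the permitted envy decreases.

Two problems remain open. First, is every strategyproof and Pareto optimal mechanism, deterministic or randomized, $\CC$-hard? Lemma~\ref{lem:audit} does not answer this, because a lottery over Pareto optimal matchings need not satisfy (E2). Second, our reductions have a large polynomial blow-up and use long preference lists. It would be interesting to know the parallel complexity of RSD and PS when every list has constant length.

\end{document}
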